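# How far compactness can be relaxed in approximating stationary points of smooth stochastic programs in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balaji and Xu proved that sample average approximation of stationary points converges on compact feasible sets in a separable Banach space. We determine exactly how far compactness can be relaxed when the feasible set is bounded, closed and convex, and the derivative of the integrand is integrably bounded and uniformly continuous on that set. Convergence, measured by the stationarity gap, holds for all such problems if and only if the set has no infinite family of pairwise disjoint caps of a fixed depth. The convergence is then exponentially fast in probability, provided that the bound on the derivative has an exponential moment. In reflexive spaces and in $L_1$ the condition is equivalent to compactness, but it also holds for the unit ball of every closed subspace of $c_0$. Sample sizes depending only on the feasible set, the accuracy and the smoothness constants exist only for compact sets.

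*Keywords:* Sample average approximation; Stationary point; Law of large numbers; Caps of convex sets; Exponential convergence

## 1. Introduction

Let $\mathcal X$ be a nonempty bounded closed convex subset of a real separable Banach space $X$. This paper concerns the stochastic program

$$\min_{x\in\mathcal X}F(x):=\mathbb E[f(x,\xi)],\tag{1}$$

where $f(\cdot,\xi)$ is smooth but may be nonconvex. Given independent copies $\xi^1,\xi^2,\dots$ of the random vector $\xi$, its sample average approximation (SAA) is

$$\min_{x\in\mathcal X}\hat f_N(x):=\frac1N\sum_{i=1}^Nf(x,\xi^i).\tag{2}$$

Balaji and Xu [1] studied the stationary points of (2) through a uniform strong law of large numbers (SLLN). They obtained exponential convergence when the derivative is Lipschitz on $\mathcal X$ and a metric regularity condition holds. Their uniform laws require $\mathcal X$ to be norm compact, which in infinite dimensions excludes every set with an interior point. We ask which feasible sets can take the place of the compact ones.

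Later work on noncompact feasible sets recovers compactness from the structure of the problem. Milz [10] assumes that the subdifferentials factor through a fixed compact operator; see also [4,11]. Negative results are known for particular sets. Shalev-Shwartz, Shamir, Srebro and Sridharan [14] showed that SAA can fail on the Hilbert ball. Feldman [3] proved lower bounds for finite dimensional $\ell_p$ balls, and used disjoint caps of the Euclidean ball to obtain smooth examples. The counterexamples of Tian and Royset [15] concern a different obstruction, nonsmoothness on compact sets. These works do not decide which feasible sets admit a convergence theorem for all smooth integrands.

The answer depends on the caps of $\mathcal X$. For $y\in X^*$ and $\delta>0$ put

$$h(y):=\sup_{x\in\mathcal X}\langle y,x\rangle,\qquad S(y,\delta):=\{x\in\mathcal X:\ \langle y,x\rangle\ge h(y)-\delta\}.$$

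When $\|y\|\le1$ we call $S(y,\delta)$ a *$\delta$-cap*. We call $\mathcal X$ *cap-finite* if, for every $\delta>0$, every family of pairwise disjoint $\delta$-caps is finite.

Our main contribution is the following trichotomy for smooth problems in the sense of Assumption 1 below.

1. If $\mathcal X$ is compact, the familiar covering argument gives sample sizes valid for all problems with given bounds on the derivative and its Lipschitz constant.
2. If $\mathcal X$ is cap-finite but not compact, the true stationarity gap of SAA stationary points tends to zero for every problem (Theorem 4), with exponential tails under a moment condition (Theorem 5). There is no uniform sample size (Theorem 6).
3. If $\mathcal X$ is not cap-finite, SAA fails almost surely for some convex integrand that is $C^\infty$ near $\mathcal X$. For some nonconvex integrand, all global minimizers of (2) fail (Theorem 3).

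The second case occurs in every space containing $c_0$ and in no weakly sequentially complete space (Proposition 1).

The third case adapts Feldman's construction. The main work is to show that it is the only obstruction, even for nonconvex integrands. For this we prove that functions with uniformly continuous derivative on a cap-finite set take weakly Cauchy sequences to convergent ones (Theorem 1). For the unit balls of $c_0$ and of $C(K)$ with $K$ scattered, this is due to Hájek [5,6]; see [2] for further spaces. Theorem 1 needs no coordinates, symmetry or interior points, and among weakly precompact sets its hypothesis is necessary.

## 2. Preliminaries

We write $\Delta$ for the diameter of $\mathcal X$, $\overline{\mathcal X}$ for its weak\* closure in $X^{**}$, and $\mathcal B^*$ for the unit ball of $X^*$. For $y\in X^*$ let $\|y\|_{\mathcal X}:=\sup_{x\in\mathcal X}|\langle y,x\rangle|$. By scaling, if $\mathcal X$ is cap-finite and $(y_n)$ is any bounded sequence, then the sets $S(y_n,\delta)$ cannot be pairwise disjoint.

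If $y_1,\dots,y_m$ is an $\epsilon$-net of $\mathcal B^*$ for $\|\cdot\|_{\mathcal X}$, then $\|x-x'\|\le\max_i|\langle y_i,x-x'\rangle|+2\epsilon$ on $\mathcal X$. Hence

$$\mathcal B^*\text{ totally bounded for }\|\cdot\|_{\mathcal X}\quad\Longrightarrow\quad\mathcal X\text{ compact}.\tag{3}$$

The vector $\xi$ takes values in a Borel subset $\Xi$ of a Euclidean space. The integrand is defined on $U\times\Xi$ for some open $U\supset\mathcal X$.

**Assumption 1.**

- (a) $f(x,\cdot)$ is Borel for $x\in U$ and integrable for $x\in\mathcal X$.
- (b) For each $\xi$, the Fréchet derivative $D_xf(\cdot,\xi)$ exists and is uniformly continuous on $\mathcal X$.
- (c) $\|D_xf(x,\xi)\|\le\kappa(\xi)$ for $x\in\mathcal X$, where $\kappa$ is Borel and $\mathbb E[\kappa(\xi)]<\infty$.

Let $\mathcal P_1$ be the class of these problems for which $\kappa=1$ and $D_xf(\cdot,\xi)$ is $1$-Lipschitz on $\mathcal X$.

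Put $G(x):=\mathbb E[D_xf(x,\xi)]$, a weak\* integral, and $G_N:=D\hat f_N$. By dominated convergence, $G$ is uniformly continuous on $\mathcal X$. The *stationarity gaps* of (1) and (2) are

$$\Phi(x):=\sup_{v\in\mathcal X}\langle G(x),x-v\rangle,\qquad\Phi_N(x):=\sup_{v\in\mathcal X}\langle G_N(x),x-v\rangle.$$

Thus $\Phi(x)=0$ exactly when $0\in\Gamma(x):=G(x)+\mathcal N_{\mathcal X}(x)$, where $\mathcal N_{\mathcal X}$ is the normal cone. For compact $\mathcal X$, the statement $\Phi(x_N)\to0$ is equivalent to the conclusion in [1] that all accumulation points are stationary. For noncompact $\mathcal X$ it remains meaningful when there are no accumulation points. For convex integrands, $\Phi(x)\ge F(x)-\inf_{\mathcal X}F$.

The quantity to be controlled is

$$R_N:=\sup_{x,v\in\mathcal X}|\langle G_N(x)-G(x),v-x\rangle|.$$

It is measurable by separability, and $|\Phi_N-\Phi|\le R_N$ on $\mathcal X$. If $\mathcal X$ contains a ball of radius $\rho$, then also $\sup_{\mathcal X}\|G_N-G\|\le R_N/\rho$.

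We use two known results.

*Rosenthal's theorem* [13]. A uniformly bounded sequence of real functions on a set has a subsequence that either converges pointwise or is equivalent, in the supremum norm, to the unit vector basis of $\ell_1$.

*Van Handel's theorem* [16, Theorem 1.3]. Let $\mathcal G$ be a uniformly bounded family of measurable functions on a standard Borel space, with a countable pointwise dense subset. If $\mathcal G$ is totally bounded in $L_1(\mu)$ for every probability measure $\mu$, then the SLLN holds uniformly over $\mathcal G$ for every distribution.

## 3. A uniform SLLN for derivatives on cap-finite sets

Cap-finiteness says only that some two caps in a sequence meet. We first turn this into a much stronger intersection property. The tool is the convolution of types of Krivine and Maurey [9], applied to $h$ in place of a norm. A related self-improvement, for isometric $\ell_1$ spreading models, is due to Odell and Schlumprecht [12].

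By a *type* $\alpha$ we mean a bounded family $(y_i)_{i\in I}$ in $X^*$ together with an ultrafilter $\mathcal U$ on $I$. We write $t\alpha$ for $(ty_i)$ with the same ultrafilter. For Lipschitz $\varphi:X^*\to\mathbb R$ define

$$T_\alpha\varphi(y):=\lim_{i,\mathcal U}\varphi(y+y_i).$$

The operator $T_\alpha$ increases neither Lipschitz constants nor uniform distances, and

$$\|T_{s\alpha}\varphi-T_{t\alpha}\varphi\|_\infty\le|s-t|\operatorname{Lip}(\varphi)\sup_i\|y_i\|.\tag{4}$$

If $\beta=(y'_j)$ is another type, let $\gamma$ be $(y_i+y'_j)$ with the product ultrafilter that computes $\lim_i\lim_j$. Then $T_{t\alpha}T_{t\beta}=T_{t\gamma}$ for all $t$.

**Lemma 1.** *Let $\mathcal X$ be cap-finite. Then:*

- *(i) $T_{s\alpha}T_{t\alpha}h=T_{(s+t)\alpha}h$ for every type $\alpha$ and all $s,t\ge0$.*
- *(ii) $T_{\alpha_1}\cdots T_{\alpha_r}h$ does not depend on the order of the types $\alpha_1,\dots,\alpha_r$.*

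**Proof.** (i) We may assume $s+t=1$. Fix $y$ and put $u_i=y+y_i$. By convexity,

$$\lim_i\lim_jh(su_i+tu_j)\le\lim_ih(u_i),$$

and we must prove equality. If the inequality is strict, there is $\delta>0$ such that, for $\mathcal U$-almost every $i$, we have

$$h(su_i+tu_j)<sh(u_i)+th(u_j)-\delta$$

for $\mathcal U$-almost every $j$. Choose $i_1,i_2,\dots$ inductively so that this holds for $(i_m,i_n)$ whenever $m<n$. The sets $S(u_{i_n},\delta)$ are then pairwise disjoint, a contradiction.

(ii) Given $\alpha$ and $\beta$, put $A=T_{\alpha/k}$ and $B=T_{\beta/k}$. Repeated use of (i) for the two product types gives

$$T_\alpha T_\beta h=(AB)^kh,\qquad T_\beta T_\alpha h=(BA)^kh.$$

By (4), both functions are within $O(1/k)$ of $(AB)^kAh=A(BA)^kh$. Hence $T_\alpha T_\beta h=T_\beta T_\alpha h$.

For any third type $\gamma$, the product $T_\alpha T_\gamma$ is itself given by a type, so

$$T_\alpha T_\beta T_\gamma h=(T_\alpha T_\gamma)T_\beta h=T_\beta T_\alpha T_\gamma h.$$

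Therefore any two adjacent factors can be exchanged. □

A *tree of height $k$* is a nonempty set of sequences of positive integers of length at most $k$, closed under initial segments, in which each node of length less than $k$ has infinitely many children. Its *leaves* are the nodes of length $k$. A *subtree* is a subset that is a tree of the same height.

**Lemma 2.** *Let $\mathcal X$ be cap-finite and $\epsilon>0$. Let $(y_s)$ be a bounded family in $X^*$ indexed by the leaves of a tree. Then there is a subtree such that any finitely many of the sets $S(y_s,\epsilon)$, with $s$ a leaf of the subtree, have a common point.*

**Proof.** Fix a free ultrafilter $\mathcal U_v$ on the children of each non-leaf node $v$. Iterating these ultrafilters turns the family $(y_s)$, with $s$ extending $v$, into a type $\alpha_v$. For a leaf $s$, the operator $T_{t\alpha_s}$ is translation by $ty_s$. For other nodes,

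$$T_{t\alpha_v}\varphi(y)=\lim_{u,\mathcal U_v}T_{t\alpha_u}\varphi(y).$$

For finitely supported weights $\lambda\ge0$ on the nodes, set

$$H(\lambda):=\Big(\prod_vT_{\lambda_v\alpha_v}\,h\Big)(0).$$

This is well defined by Lemma 1(ii), and is Lipschitz for the $\ell_1$ norm by (4). Let $\mathbf 1_v$ be the unit weight at $v$, and put $c=H(\mathbf 1_\emptyset)$. Call a finite set $V$ of nodes *good* if $|H(\lambda)-c|<\epsilon/3$ for all probability vectors $\lambda$ on $V$. The set $\{\emptyset\}$ is good.

Let $V$ be good and let $v\in V$ be a non-leaf. For $\lambda$ supported on $V$ and $t\ge0$, the two parts of Lemma 1 give

$$\lim_{u,\mathcal U_v}H(\lambda+t\mathbf 1_u)=H(\lambda+t\mathbf 1_v).$$

Since $H$ is Lipschitz, this convergence is uniform on the compact simplex $\sum_w\lambda_w+t=1$. Hence $V\cup\{u\}$ is good for some child $u\notin V$ of $v$. Add nodes in this way, returning infinitely often to every non-leaf already chosen. The result is a subtree whose finite subsets are all good.

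For leaves $s_1,\dots,s_r$ of this subtree and any probability vector $\lambda$,

$$h\Big(\sum_i\lambda_iy_{s_i}\Big)>c-\frac\epsilon3>\sum_i\lambda_ih(y_{s_i})-\frac{2\epsilon}3.\tag{5}$$

Suppose that the sets $S(y_{s_i},\epsilon)$ have no common point. Then the convex set $\{(\langle y_{s_i},x\rangle-h(y_{s_i}))_{i\le r}:x\in\mathcal X\}$ misses $[-\epsilon,\infty)^r$. Separation in $\mathbb R^r$ gives a probability vector that violates (5). □

Apply Lemma 2 with height one, and use weak\* compactness. Every bounded sequence $(y_n)$ then has a subsequence along which $\langle z,y_n\rangle\ge h(y_n)-\epsilon$ for a single $z\in\overline{\mathcal X}$. Applying this to subsequences of $(y_n)$ and $(-y_n)$, we find that for cap-finite $\mathcal X$ and bounded $(y_n)$,

$$y_n\to0\text{ pointwise on }\overline{\mathcal X}\quad\Longrightarrow\quad\|y_n\|_{\mathcal X}\to0.\tag{6}$$

This is a relative form of the Schur property. For quantitative versions on unit balls, see [7].

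**Proposition 1.**

- *(i) Compact convex sets are cap-finite.*
- *(ii) A cap-finite set is weakly precompact: every sequence in it has a weakly Cauchy subsequence.*
- *(iii) A weakly compact cap-finite set is compact. If $X$ is weakly sequentially complete, for instance reflexive or $L_1$, every cap-finite set is compact.*
- *(iv) The unit ball of $X$ is cap-finite if $X$ is a closed subspace of $c_0$, or if $X^*$ is isometric to $\ell_1$. Every space containing a copy of $c_0$ has a noncompact cap-finite subset.*

**Proof.** (i) If the $\delta$-caps $S(y_n,\delta)$ are disjoint, any points $p_n\in S(y_n,\delta/2)$ are $\delta/2$-separated.

(ii) Otherwise Rosenthal's theorem gives a sequence $(x_n)\subset\mathcal X$ equivalent to the $\ell_1$ basis. Send $x_n$ to the Rademacher function $r_n\in L_\infty[0,1]$. By injectivity of $L_\infty$, this extends to a bounded operator on $X$, which we regard as an operator $L:X\to L_2$. The functionals $y_n=L^*r_n$ are weakly null and $\langle y_n,x_n\rangle=1$, contrary to (6).

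(iii) If $\mathcal X$ is weakly compact, then $\overline{\mathcal X}=\mathcal X$. Each sequence in $\mathcal B^*$ has a weak\* convergent subsequence, which converges for $\|\cdot\|_{\mathcal X}$ by (6). Now apply (3). In a weakly sequentially complete space, weak compactness follows from (ii) and the Eberlein–Šmulian theorem.

(iv) For a unit ball, $S(y,\delta)$ meets $S(y',\delta)$ as soon as

$$\|y+y'\|>\|y\|+\|y'\|-\delta.$$

If $X\subset c_0$ and $(u_n)$ is weak\* null in $X^*$, then $\limsup_n\|y+u_n\|=\|y\|+\limsup_n\|u_n\|$ for every $y\in X^*$; see [8] or [7, Lemma 1.2]. Any bounded sequence has a subsequence $y_n=y+u_n$ with $(u_n)$ weak\* null and $\|u_n\|\to r$. Then

$$\lim_n\lim_m\|y_n+y_m\|=2\|y\|+2r=2\lim_n\|y_n\|,$$

so two of the caps meet. The inequality obtained involves only the dual norm, so the case $X=c_0$ covers every isometric predual of $\ell_1$. Finally, isomorphic embeddings preserve cap-finiteness, because functionals can be pulled back. □

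The next proof moves two points together in many small steps, losing little at each step. Small-step arguments on $c_0$ go back to Wells [17] and Hájek [5]. Here Lemma 2 supplies the steps.

**Theorem 1.** *Let $\mathcal X$ be cap-finite. Let $g$ be a real function whose Fréchet derivative exists and is bounded and uniformly continuous on $\mathcal X$. Then $g(x_n)$ converges for every weakly Cauchy sequence $(x_n)\subset\mathcal X$.*

**Proof.** Suppose that $\limsup g(x_n)-\liminf g(x_n)>14\epsilon>0$. By uniform continuity of $Dg$, choose $k$ such that

$$|g(v)-g(u)-\langle Dg(u),v-u\rangle|\le\frac\epsilon k\quad\text{for }u,v\in\mathcal X,\ \|v-u\|\le\frac\Delta k.\tag{7}$$

For $0\le i\le k$, $n\in\mathbb N$, $s\in\mathbb N^i$ and $z\in\mathcal X$, define points of $\mathcal X$ by

$$p_i(n,z)=\frac{ix_n+(k-i)z}{k},\qquad q_i(s,z)=\frac{x_{s_1}+\dots+x_{s_i}+(k-i)z}{k}.$$

Let $(P_i)$ be the following assertion: there is a tree $\mathcal T_i$ of height $i+1$ such that, for each finite set $\Lambda$ of its leaves, some $z\in\mathcal X$ satisfies

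$$g(p_i(n,z))-g(q_i(s,z))\ge\epsilon\Big(1+\frac{6i}k\Big)\quad\text{for all }(s,n)\in\Lambda.\tag{8}$$

Since $p_0=q_0=z$, assertion $(P_0)$ is false. We obtain a contradiction by proving $(P_k)$ and then $(P_i)\Rightarrow(P_{i-1})$.

*Step 1: proof of $(P_k)$.* The point $q_k(s,z)$ does not depend on $z$. For each $s\in\mathbb N^k$, the difference $g(x_n)-g(q_k(s,z))$ is at least $7\epsilon$ for infinitely many $n$, or at most $-7\epsilon$ for infinitely many $n$. The pigeonhole principle, applied level by level from the leaves, gives a tree of height $k$ on whose leaves the same alternative holds. After replacing $g$ by $-g$ if necessary, this proves $(P_k)$.

*Step 2: choice of $\mathcal T_{i-1}$.* Assume $(P_i)$ with $i\ge1$. Choose $(z_j)\subset\mathcal X$ such that each leaf of $\mathcal T_i$ satisfies (8) with $z=z_j$ for all large $j$. For $n\in\mathbb N$ and $s\in\mathbb N^{i-1}$ put

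$$a_{n,j}=Dg(p_i(n,z_j)),\qquad b_{s,j}=Dg(q_i((s,1),z_j)).$$

Since $X$ is separable, we may pass to a diagonal subsequence in $j$ along which $a_{n,j}\to a_n$ and $b_{s,j}\to b_s$ weak\*, for all $n$ and $s$.

The sequence $(x_n)$ is weakly Cauchy. So each node $s\in\mathcal T_i$ of length $i-1$ has a child $(s,m(s))$ such that

$$|\langle b_s,x_{m(s)}-x_n\rangle|\le\epsilon\quad\text{for all }n\ge m(s).\tag{9}$$

The sequences $(s,n)$ with $n\ge m(s)$ and $(s,m(s),n)\in\mathcal T_i$ are the leaves of a tree of height $i$. Apply Lemma 2 to the bounded family $y_{(s,n)}=a_n-b_s$, and let $\mathcal T_{i-1}$ be the resulting subtree.

*Step 3: proof of $(P_{i-1})$.* Let $\Lambda$ be a finite set of leaves of $\mathcal T_{i-1}$. Choose $w$ in all the sets $S(a_n-b_s,\epsilon)$, $(s,n)\in\Lambda$. Writing $m=m(s)$ and using (9), we have

$$\langle a_n,w-x_n\rangle-\langle b_s,w-x_m\rangle=\langle a_n-b_s,w-x_n\rangle+\langle b_s,x_m-x_n\rangle\ge-2\epsilon.$$

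Fix $j$ so large that, for all $(s,n)\in\Lambda$, the leaf $(s,m,n)$ satisfies (8) with $z=z_j$, and

$$\langle a_{n,j},w-x_n\rangle-\langle b_{s,j},w-x_m\rangle\ge-3\epsilon.\tag{10}$$

Put $z'=((k-i)z_j+w)/(k-i+1)\in\mathcal X$. Then $p_{i-1}(n,z')=p_i(n,z_j)+(w-x_n)/k$, so (7) gives

$$g(p_{i-1}(n,z'))\ge g(p_i(n,z_j))+\frac{\langle a_{n,j},w-x_n\rangle-\epsilon}{k}.$$

The points $q_{i-1}(s,z')$ and $q_i((s,m),z_j)$ differ from $q_i((s,1),z_j)$ by $(w-x_1)/k$ and $(x_m-x_1)/k$ respectively. Two more applications of (7) give

$$g(q_{i-1}(s,z'))\le g(q_i((s,m),z_j))+\frac{\langle b_{s,j},w-x_m\rangle+2\epsilon}{k}.$$

Subtract these inequalities and use (10). The difference in (8) decreases by at most $6\epsilon/k$, which proves $(P_{i-1})$. □

**Theorem 2.** *If $\mathcal X$ is cap-finite and Assumption 1 holds, then $R_N\to0$ almost surely and in mean.*

**Proof.** For $x,v\in\mathcal X$ put $\psi_{x,v}(\xi)=\langle D_xf(x,\xi),v-x\rangle$. We first show that every sequence $\psi_{x_n,v_n}$ has a subsequence converging at every $\xi\in\Xi$.

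By Proposition 1(ii), we may assume that $(x_n)$ and $(v_n)$ are weakly Cauchy. For each $\xi$ and $t\in(0,1]$, Theorem 1 shows that

$$t^{-1}\big[f(x_n+t(v_n-x_n),\xi)-f(x_n,\xi)\big]$$

converges as $n\to\infty$. As $t\downarrow0$, these quotients tend to $\psi_{x_n,v_n}(\xi)$ uniformly in $n$, by Assumption 1(b). Hence $\psi_{x_n,v_n}(\xi)$ converges.

For $M>0$, the functions $\psi_{x,v}1_{\{\kappa\le M\}}$ are bounded by $\Delta M$. By the preceding argument and dominated convergence, they form a totally bounded subset of every $L_1(\mu)$. A countable dense set of pairs $(x,v)$ gives a pointwise dense subfamily. Van Handel's theorem, together with the scalar SLLN for $\kappa1_{\{\kappa>M\}}$, now yields

$$\limsup_NR_N\le2\Delta\,\mathbb E\big[\kappa1_{\{\kappa>M\}}\big]\quad\text{almost surely}.$$

Let $M\to\infty$. Convergence in mean follows from the uniformly integrable bound

$$R_N\le\frac\Delta N\sum_{i=1}^N\big(\kappa(\xi^i)+\mathbb E[\kappa]\big).\tag{11}$$

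□

## 4. Convergence of stationary points

We now show that cap-finiteness cannot be weakened. Part (i) below carries the construction of [3, Section 3.2] over to an arbitrary family of disjoint caps.

**Theorem 3.** *Suppose that $\mathcal X$ is not cap-finite, and let $\xi$ be uniform on $[0,1]$. There is $c>0$ for which the following problems exist. In each, $f(\cdot,\xi)$ is $C^\infty$ on a neighbourhood of $\mathcal X$, with derivative bounded and Lipschitz there uniformly in $\xi$.*

- *(i) A problem in $\mathcal P_1$ with convex integrand such that, almost surely, for every $N$, some global minimizer $x_N$ of (2) satisfies*
$$\Phi(x_N)\ge F(x_N)-\min_{\mathcal X}F\ge c.\tag{12}$$
- *(ii) A problem with convex $F$ such that, almost surely, for every $N$, problem (2) has global minimizers and all of them satisfy (12).*
- *(iii) If $X$ is a Hilbert space, a problem as in (ii) with $F(x)=1+\frac12\|x-x^*\|^2$ for some $x^*\in\mathcal X$. For this problem $\Gamma$ is globally metrically regular with constant $1$.*

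**Proof.** Let $S(y_n,\delta)$, $n\ge0$, be disjoint $\delta$-caps. Put $\ell_n(x)=\langle y_n,x\rangle-h(y_n)$ and $U=\{x:d(x,\mathcal X)<\delta/2\}$.

Fix $x'\in\mathcal X$. If $\ell_n>-\delta/2$ somewhere in the open ball of radius $\delta/2$ about $x'$, then $x'\in S(y_n,\delta)$. This happens for at most one $n$. Hence each series below has, locally on $U$, at most one nonzero term.

Let $\sigma_n(\xi)$, $n\ge1$, be the binary digits of $\xi$. Call $n$ *unseen* if $\sigma_n(\xi^1)=\dots=\sigma_n(\xi^N)=0$. For fixed $N$ these events are independent and have probability $2^{-N}$. So, almost surely, an unseen index exists for every $N$.

(i) Take $\phi\in C^\infty(\mathbb R)$ that vanishes on $(-\infty,-\delta/2]$, is positive elsewhere, and has $0\le\phi',\phi''\le1$. Define

$$f(x,\xi)=\sum_{n\ge1}\sigma_n(\xi)\,\phi(\ell_n(x)).\tag{13}$$

This function is convex on the convex set $U$, and its first and second derivatives have norm at most $1$. Its mean $F_1=\frac12\sum_{n\ge1}\phi(\ell_n)$ is nonnegative and vanishes on $S(y_0,\delta)$. If $n$ is unseen and $x\in S(y_n,\delta/4)$, then $\hat f_N(x)=0$, so $x$ minimizes (2). However, $F_1(x)\ge\phi(-\delta/4)/2$.

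(ii) Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-\delta/2]$ and equals $1$ exactly on $[-\delta/4,\infty)$. With $F=1+F_1$, put

$$f(x,\xi)=F(x)\Big(1+\sum_{n\ge1}(2\sigma_n(\xi)-1)\chi(\ell_n(x))\Big).\tag{14}$$

Its mean is $F$. Its sample average is nonnegative, and vanishes on $\mathcal X$ exactly on the union of the sets $S(y_n,\delta/4)$ with $n$ unseen. These points satisfy (12), as in (i).

(iii) Choose $x^*\in S(y_0,\delta)$ and use (14) with the stated $F$. The SAA minimizers are the same as in (ii), and they are at distance at least $3\delta/4$ from $x^*$. The point $\Gamma^{-1}(y)$ is the projection of $x^*+y$ onto $\mathcal X$. Since projection is nonexpansive, $d(x,\Gamma^{-1}(y))\le d(y,\Gamma(x))$ for all $x\in\mathcal X$ and all $y$. □

**Theorem 4.** *For a nonempty bounded closed convex subset $\mathcal X$ of a separable Banach space, the following are equivalent.*

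- *(a) $\mathcal X$ is cap-finite.*
- *(b) $R_N\to0$ almost surely for every problem satisfying Assumption 1.*
- *(c) For every such problem, almost surely, each sequence $(x_N)\subset\mathcal X$ with $\Phi_N(x_N)\to0$ satisfies $\Phi(x_N)\to0$.*
- *(d) For every problem in $\mathcal P_1$ with convex integrand, almost surely, each sequence of global minimizers of (2) satisfies $\Phi(x_N)\to0$.*

*If $\mathcal X$ is weakly compact, or $X$ is weakly sequentially complete, these conditions hold exactly when $\mathcal X$ is compact.*

**Proof.** Theorem 2 gives (a)⇒(b), and $|\Phi_N-\Phi|\le R_N$ gives (b)⇒(c). Minimizers of (2) satisfy $\Phi_N=0$, so (c)⇒(d). Theorem 3(i) gives (d)⇒(a). The last assertion follows from Proposition 1. □

Condition (c) is never vacuous. Exact stationary points may fail to exist, but Ekeland's principle gives $\inf_{\mathcal X}\Phi_N=0$.

**Remark 1.** Theorem 1 has a converse. Suppose that $\mathcal X$ is weakly precompact but not cap-finite. Choose $p_n\in S(y_n,\delta/4)$ and pass to a weakly Cauchy subsequence. The sum of $\phi(\ell_n)$ over every second index of that subsequence has a Lipschitz derivative, and its values along the subsequence do not converge.

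## 5. Exponential convergence

Exponential bounds of the kind obtained in [1, Theorems 2 and 5] hold for derivatives on every cap-finite set, although finite nets need not exist.

**Theorem 5.** *Let $\mathcal X$ be cap-finite. Suppose that Assumption 1 holds and that $\mathbb E[e^{t\kappa(\xi)}]<\infty$ for some $t>0$.*

*(i) For each $\epsilon>0$ there are $C,\beta>0$, depending on the problem, such that*

$$\operatorname{Prob}(R_N\ge\epsilon)\le Ce^{-\beta N}\quad\text{for all }N.\tag{15}$$

*(ii) Suppose also that $0\in\Gamma(x^*)$ and that, for some $\tau,r>0$,*

$$d(x,\Gamma^{-1}(0))\le\tau\,d(0,\Gamma(x))\quad\text{for }x\in\mathcal X,\ \|x-x^*\|\le2r,$$

*as is the case under metric regularity. Then, for each $\epsilon>0$, a bound of the form $Ce^{-\beta N}$ holds for the probability that (2) has a stationary point $x$ with $\|x-x^*\|\le r$ and $d(x,\Gamma^{-1}(0))\ge\epsilon$.*

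**Proof.** (i) By Theorem 2, choose $m$ with $\mathbb E[R_m]\le\epsilon/2$. By (11), for sufficiently small $t>0$,

$$\mathbb E[e^{tmR_m}]\le e^{3tm\epsilon/4},\qquad C:=\max_{1\le l\le m}\mathbb E[e^{tlR_l}]<\infty.$$

Split the sample into blocks of length $m$ and one shorter remainder. Then $NR_N$ is at most the sum of the corresponding independent quantities for the blocks. Hence $\mathbb E[e^{tNR_N}]\le Ce^{3tN\epsilon/4}$, and Markov's inequality gives (15) with $\beta=t\epsilon/4$.

(ii) Let $0<\eta\le r$ and suppose that $R_N<\eta^2$. If $x$ is stationary for (2), then $\Phi(x)<\eta^2$. Apply Ekeland's principle to the linear function $\langle G(x),\cdot\rangle$ on $\mathcal X$. It gives $x'\in\mathcal X$ with

$$\|x'-x\|\le\eta,\qquad d(0,G(x)+\mathcal N_{\mathcal X}(x'))\le\eta.$$

Let $\omega$ be the modulus of continuity of $G$. If $\|x-x^*\|\le r$, the regularity assumption applies at $x'$, and

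$$d(x,\Gamma^{-1}(0))\le\eta+\tau(\eta+\omega(\eta)).$$

Choose $\eta$ so that the right side is below $\epsilon$, and apply (i). □

It remains to decide when the constants in (15) can be chosen independently of the problem.

**Lemma 3.** *If $\mathcal X$ is not compact, then for some $\delta>0$ it has arbitrarily large finite families of pairwise disjoint $\delta$-caps.*

**Proof.** We may assume that $\mathcal X$ is cap-finite and, after translation, that $0\in\mathcal X$. By (3), $\mathcal B^*$ contains a sequence $(u_n)$ that is separated for $\|\cdot\|_{\mathcal X}$. By (6), applied to consecutive differences, no subsequence converges pointwise on $\overline{\mathcal X}$. Rosenthal's theorem therefore lets us assume that, for some $\theta>0$,

$$\Big\|\sum_na_nu_n\Big\|_{\mathcal X}\ge\theta\sum_n|a_n|$$

for all finite scalar sequences. Fix $j\ge1$ with $2^{-j/2}\Delta<\theta/2$, and put $\delta=\theta/(2j)$.

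Let $m$ be a power of two and let $(W_{in})$ be an $m\times m$ Hadamard matrix. Define $y_i=\pm m^{-1}\sum_{n\le m}W_{in}u_n\in\mathcal B^*$, with signs chosen so that $h(y_i)\ge\theta$. For $x\in\mathcal X$,

$$\sum_i\langle y_i,x\rangle^2=\frac1m\sum_{n\le m}\langle u_n,x\rangle^2\le\Delta^2.$$

Thus every average $y$ of $2^j$ distinct $y_i$ satisfies $h(y)<\theta/2$.

Suppose that no more than $M$ $\delta$-caps can be pairwise disjoint. In any finite list of functionals in $\mathcal B^*$, we can then pair off all but at most $M$ so that paired caps meet. For each such pair,

$$h\Big(\frac{y+y'}2\Big)\ge\frac{h(y)+h(y')}2-\delta.$$

Starting from $y_1,\dots,y_m$, replace each pair by its midpoint, discard the unpaired functionals, and repeat $j$ times. If $m$ is large enough, some functional survives. It is an average of $2^j$ distinct $y_i$ at which $h$ is at least $\theta-j\delta=\theta/2$, a contradiction. □

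**Theorem 6.** *If $\mathcal X$ is compact, then (15) holds throughout $\mathcal P_1$ with constants depending only on $\mathcal X$ and $\epsilon$.*

*If $\mathcal X$ is not compact, there is $c>0$ with the following property. For every $N$ there is a problem in $\mathcal P_1$ with convex integrand for which, with probability greater than $1/2$, some global minimizer of (2) satisfies (12).*

**Proof.** In $\mathcal P_1$, the functions $(x,v)\mapsto\psi_{x,v}(\xi)$ are uniformly bounded and uniformly Lipschitz. A finite net of $\mathcal X\times\mathcal X$ and Hoeffding's inequality give the first assertion.

For the second, take $2^N+1$ disjoint $\delta$-caps from Lemma 3, and use (13) with $1\le n\le2^N$. An unseen index exists with probability $1-(1-2^{-N})^{2^N}>1/2$. The constant $c=\phi(-\delta/4)/2$ does not depend on $N$. □

We close with three comments on the hypotheses. In the first two, $\mathcal X$ is the unit ball of $c_0$, with unit vectors $e_n$ and coordinate functionals $e_n^*$.

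First, smoothness cannot be dropped from Theorem 4. The integrand $\sup_n\sigma_n(\xi)(\langle e_n^*,x\rangle-\frac12)_+$ is convex and $1$-Lipschitz. Locally it is a maximum of finitely many affine functions, so its subdifferential is compact valued and upper semicontinuous, as required in [1, Theorem 3]. Yet for unseen $n$, the point $e_n$ minimizes (2) while $F(e_n)-\min F=1/4$.

Second, it is remarked in [1] that the exponential bounds extend to variational inequalities with general vector fields. Beyond compact sets, the gradient structure matters. The field

$$A(x,\xi)=\sum_n\sigma_n(\xi)\big(\tfrac12-\|x-e_n\|\big)_+e_n^*$$

is bounded and $1$-Lipschitz from $c_0$ to $\ell_1$. For unseen $n$, its sample average vanishes at $e_n$, whereas $\sup_{v\in\mathcal X}\langle\mathbb E[A(e_n,\xi)],e_n-v\rangle=1/2$.

Third, as in [1, Theorem 5], the modulus of continuity of the derivative is imposed on $\mathcal X$. The examples in Theorem 3 have Lipschitz derivatives on a uniform neighbourhood of $\mathcal X$. We do not claim that cap-finiteness is necessary for the smaller class of integrands whose derivative is Lipschitz on all of $X$.
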